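# Evolutionary game dynamics with environmental feedback on many types of edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the eco-evolutionary game of Betz, Fu, and Masuda, each type of edge carries its own environment with its own recovery rate. We ask what a diversity of recovery rates does to the oscillating tragedy of the commons. We extend their symmetric system, which has one fraction of cooperators and two edge types, to any distribution of recovery rates with finite mean. Cooperation is assumed to dominate on depleted edges and defection on replete ones. For payoffs that stabilize the one-environment model, we prove global convergence. For payoffs that give it closed orbits, a positive density of recovery rates at the relevant quantile damps the oscillation like $t^{-1/4}$. With $M$ rates sampled from such a density, an oscillation of amplitude of order $M^{-1/3}$ survives, and we express its prefactor through that of the $t^{-1/4}$ law, under continuity and nondegeneracy assumptions. For payoffs that give an attracting heteroclinic cycle, two integral equations determine a unique band of recovery rates. Edges above the band become permanently replete, edges below it become permanently depleted, and edges inside it collapse and recover forever. The statements on oscillations hold for almost all initial conditions.

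**keywords**: evolutionary game theory, feedback-evolving games, heterogeneous environments, adiabatic invariant, heteroclinic cycle

## 1 Introduction

In an eco-evolutionary game, the players alter an environment that in turn sets their payoffs. In the model of Weitz et al. [1], cooperators restore the environment, and a restored environment rewards defection. Depending on the payoffs, trajectories converge, follow closed orbits, or approach a heteroclinic cycle along which the environment repeatedly collapses. Such persistent cycling is called an oscillating tragedy of the commons. Later studies examined how it is affected by resource growth [2], mutation [3], spatial structure [4, 5], and noise [6].

Betz, Fu, and Masuda [7] placed the environments on the edges of a network with two communities and gave each edge type its own recovery rate. For symmetric communities, they obtained a three-dimensional system and determined its equilibria and their local stability. They also reported that closed orbits survive on a face of the state space when the two rates differ, and they suggested that a heteroclinic cycle may attract trajectories when their stability conditions fail. Their subsequent study [8] gives each individual edge a binary environment, with one update rule for all edges.

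Two questions remain. First, if two recovery rates do not remove the oscillation, do many? Second, when the oscillation persists, which edges take part in the collapses? Linearization at an equilibrium answers neither question, and we know of no earlier answer to them.

In the present study, we answer both for the symmetric system with a distribution of recovery rates. The following statements hold for almost all initial conditions.

- Closed orbits survive any finite, nondegenerate set of edge types. They are damped like $t^{-1/4}$ if the rates have a positive density at a certain quantile.
- For $M$ rates sampled from a continuous such density, and away from the degenerate values of $M$, a cube-root law connects these two behaviors.
- In the heteroclinic regime, the repeatedly collapsing edges form a band that we determine for every distribution. For the system of [7], this gives a sharp condition under which the faster-recovering environment is spared.

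Section 2 introduces the model and reduces it to a planar nonautonomous system. Sections 3, 4, and 5 treat the three payoff regimes. Section 6 relates the results and methods to earlier work. The longer proofs are in the appendices.

## 2 Model

Two players joined by an edge with environmental state $n\in[0,1]$ use the payoff matrix

$$A(n)=(1-n)\begin{pmatrix}R_0&S_0\\T_0&P_0\end{pmatrix}+n\begin{pmatrix}R_1&S_1\\T_1&P_1\end{pmatrix}.\tag{1}$$

As in [7], we assume throughout that

$$R_0>T_0,\quad S_0>P_0,\quad R_1<T_1,\quad S_1<P_1.\tag{2}$$

Let $x$ be the fraction of cooperators. The payoff advantage of cooperation on this edge is $\rho(x)[\nu(x)-n]$, where

$$\begin{aligned}\rho(x)&=(R_0-T_0+T_1-R_1)x+(S_0-P_0+P_1-S_1)(1-x)>0,\\ \nu(x)&=\frac{(R_0-T_0)x+(S_0-P_0)(1-x)}{\rho(x)}\in(0,1).\end{aligned}\tag{3}$$

We have $\nu'=-\omega/\rho^2$, where

$$\omega=(P_0-S_0)(R_1-T_1)-(P_1-S_1)(R_0-T_0).\tag{4}$$

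The payoff condition for stability in [1, 7] is $\omega>0$.

An edge with recovery rate $\theta>0$ obeys $\dot n=n(1-n)[\theta x-(1-x)]$. We label its type by the *threshold* $p=1/(1+\theta)\in(0,1)$, which is the level of cooperation above which it recovers. Let $\mu$ be the distribution of $p$ over the interactions of a player, and let $F$ be its distribution function. We assume that $\int\theta\,d\mu<\infty$. The dynamics are

$$\dot x=x(1-x)\rho(x)[\nu(x)-m],\qquad \dot n_p=n_p(1-n_p)\frac{x-p}{p},\qquad m=\int n_p\,d\mu.\tag{5}$$

One edge type gives the model of [1]. Two types, with rates $\theta_1\ne\theta_{12}$ and weights $1-\delta$ and $\delta$, give the three-dimensional system of [7]. More generally, take $M$ communities and give type $i+j \bmod M$ to the edges between communities $i$ and $j$. Equation (5) then describes the states that are symmetric among the communities.

Write $\sigma(\ell)=1/(1+e^{-\ell})$. We always assume that $0<x(0)<1$ and $n_p(0)=\sigma(c_p)$, with $c_p$ bounded and measurable. Let $U(t)=\int_0^t x\,dt$, and let $X=U/t$ be the time average of $x$. Integrating the equation for $n_p$, we obtain

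$$n_p=\sigma\!\left(c_p+\frac Up-t\right)=\sigma\!\left(c_p+\frac{t(X-p)}{p}\right).\tag{6}$$

Thus $m$ is a function of $t$ and $U$. Define $y\in\mathbb R$, up to a constant, by $dy/dx=1/[x(1-x)\rho(x)]$. Equation (5) becomes

$$\dot U=x,\qquad \dot y=\nu(x)-m(t,U).\tag{7}$$

This vector field is $C^1$ and globally Lipschitz, its components are bounded by $1$, and its divergence is

$$-\omega\,\frac{x(1-x)}{\rho(x)}.\tag{8}$$

A statement holds for *almost all initial conditions* if, for every bounded $c_p$, it holds for almost every pair $(x(0),s)$ when $n_p(0)=\sigma(c_p+s)$. For finitely many types, this implies that the exceptional initial conditions have Lebesgue measure zero.

It suffices to prove our statements for almost every initial value $(U,y)$ of Eq. (7). Indeed, the solution with data $c_p+s$ is a time translate of the solution of Eq. (7) that has $U=0$ at $t=-s$. Because $\dot U>0$, the map from $(x(0),s)$ to the state of the latter solution at $t=0$ is a local diffeomorphism. We therefore allow arbitrary $U(0)$ in the proofs.

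## 3 System with $\omega>0$

The following construction applies whenever $\omega\ge0$. Choose $x^*\in(0,1)$ such that

$$F(x^*-)\le\nu(x^*)\le F(x^*).\tag{9}$$

This point is unique if $\omega>0$. Set $n_p^*=1$ for $p<x^*$ and $n_p^*=0$ for $p>x^*$. If $x^*$ is an atom of $\mu$, choose $n^*_{x^*}\in[0,1]$ such that $\int n_p^*\,d\mu=\nu(x^*)$.

Normalize $y$ to vanish at $x^*$, and let

$$\xi=x-x^*,\qquad Z=U-x^*t,\qquad z_p=Z-(p-x^*)t,\qquad \ell_p=c_p+z_p/p.$$

We define $H=K(y)+V(t,Z)$, where

$$K(y)=\int_0^y\xi\,dy,\qquad V(t,Z)=\int p\left[\ln(1+e^{\ell_p})-n_p^*\ell_p\right]d\mu.\tag{10}$$

The functions $K\ge0$ and $V>0$ are convex in $y$ and $Z$, respectively, and

$$\partial_ZV=m-\nu(x^*),\qquad \partial_tV=-\int|p-x^*|\,|n_p-n_p^*|\,d\mu.\tag{11}$$

Because $\dot Z=\xi$, we obtain

$$\dot H=\xi\,[\nu(x)-\nu(x^*)]+\partial_tV\le0.\tag{12}$$

**Result 1.** *If $\omega>0$, every solution satisfies $x\to x^*$ and $n_p\to n_p^*$ for $\mu$-almost every $p$.*

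To see this, note that Eq. (12) gives $\int_0^\infty\xi^2dt<\infty$. Since $\xi$ is uniformly continuous, $x\to x^*$. Equation (6) then gives $n_p\to n_p^*$ for $p\ne x^*$. Moreover, $y$ converges, and $\dot y$ is uniformly continuous because $|\dot m|\le\int d\mu/p$. Hence $\dot y\to0$ and $m\to\nu(x^*)$, which settles a possible atom at $x^*$.

In particular, the locally stable equilibria of the three-dimensional system of [7] with $\theta_1\ne\theta_{12}$ attract the whole interior of the cube.

## 4 System with $\omega=0$

Here $\nu$ is constant, $x^*$ is a $\nu$-quantile of $\mu$, and Eq. (7) preserves area. This case contains the widely used payoffs for which $A(0)$ is $A(1)$ with its rows exchanged [1, 7]. For those payoffs, $\nu=1/2$. We set

$$h=x^*(1-x^*)\rho(x^*).$$

### 4.1 Finitely many edge types

Suppose that there are finitely many types and that $F(x^*-)<\nu<F(x^*)$. We call the type with $p=x^*$ *marginal*. Its contribution $V_0(Z)$ to $V$ is independent of $t$, strictly convex, and unbounded in both directions. Equation (12) therefore keeps $Z$ and $y$ bounded, and all other environments converge exponentially.

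It follows that the limit set lies in a level set of $K+V_0$. It is also invariant under the limiting system $\dot Z=K'(y)$, $\dot y=-V_0'(Z)$. Hence it is a closed orbit or the equilibrium of that system. By area preservation, the equilibrium attracts only a null set. Thus the amplitude

$$\mathcal A=\tfrac12\left(\limsup_{t\to\infty}x-\liminf_{t\to\infty}x\right)$$

is positive for almost all initial conditions, however many types there are.

### 4.2 A continuum of edge types

**Result 2.** *Let $\omega=0$, and let $F$ be differentiable at $x^*$ with $f=F'(x^*)>0$. For every initial condition, there are a constant $B\ge0$ and a phase $\vartheta(t)$ such that*

$$x(t)=x^*+t^{-1/4}\left[B\cos\vartheta(t)+o(1)\right],\qquad \dot\vartheta(t)\sim\sqrt{hf/t}.\tag{13}$$

*For almost all initial conditions, $B>0$.*

We prove this in Appendix B, using an estimate from Appendix A. The oscillation dies out while its period grows like $\sqrt t$. This is compatible with area preservation because the range of $Z$ grows like $t^{1/4}$.

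### 4.3 A large but finite number of edge types

Sections 4.1 and 4.2 show that the long-time limit and the limit of many types give different behavior. We now determine how much oscillation survives between them.

Draw $M$ thresholds independently from $\mu$, and give each type weight $1/M$. Keep $x(0)$ and the function $c_p$ fixed. Let $r_M$ be the fractional part of $M\nu$, which equals $n^*_p$ for the marginal type. Let $\mathcal A_M$ be the resulting amplitude.

**Result 3.** *Let $\omega=0$. Assume that $\mu$ has a density that is continuous at $x^*$ with value $f>0$, and that $c_p$ is bounded and continuous. Fix $r_0>0$, and let $M\to\infty$ through integers with $r_0\le r_M\le1-r_0$. Then, in probability,*

$$\frac{M\,\mathcal A_M^3}{r_M(1-r_M)}\longrightarrow\frac{3\pi}{2}\,B^2\sqrt{\frac hf},\tag{14}$$

*where $B$ is the constant in Eq. (13) for $\mu$ and the same initial condition.*

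The proof is in Appendix C. For example, if $\nu=1/2$, $M$ is odd, and $B>0$, then

$$\mathcal A_M\sim\left(\frac{3\pi B^2}{8M}\sqrt{\frac hf}\right)^{1/3}.$$

The limit in Eq. (14) is deterministic, although the gaps between the thresholds next to the marginal one remain random on the scale $1/M$. The reason is that the area enclosed by one oscillation in the $(Z,y)$ plane is nearly conserved while these types drop out of the oscillation one by one.

## 5 System with $\omega<0$

Here $\nu$ is increasing. We write $\nu_0=\nu(0)$ and $\nu_1=\nu(1)$, so that $\nu_0<\nu_1$.

### 5.1 The band of collapsing edges

Consider the following equations for $0<a<b<1$:

$$\int_a^b\frac{F(X)-\nu_0}{X^2}\,dX=0,\qquad \int_a^b\frac{F(X)-\nu_1}{(1-X)^2}\,dX=0.\tag{15}$$

**Result 4.** *Let $\omega<0$. Equation (15) has exactly one solution, $(a,b)=(p_-,p_+)$. For almost all initial conditions, the following hold.*

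1. *The lower and upper limits of $x(t)$ are $0$ and $1$. Those of its time average $X(t)$ are $p_-$ and $p_+$.*
2. *If $p<p_-$, then $n_p\to1$. If $p>p_+$, then $n_p\to0$. If $p_-<p<p_+$, then the lower and upper limits of $n_p$ are $0$ and $1$.*
3. *The ratio of successive times at which $x$ crosses $1/2$ upward converges to*

$$\frac{p_+(1-p_-)}{p_-(1-p_+)}.\tag{16}$$

We prove uniqueness in Appendix D and the dynamical statements in Appendix E. No regularity of $F$ is needed.

Diversity therefore does not stop the swings between cooperation and defection in this regime, but it can prevent the collapse of the total environment. If $0<F<1$ on $(0,1)$, then $\liminf m\ge F(p_--)>0$, whereas $\liminf m=0$ for a single type.

### 5.2 One or two edge types

Let $\theta_\pm=1/p_\mp-1$ be the ends of the band in terms of recovery rates. For a single type with rate $\theta$, Eq. (15) reads

$$\theta=\nu_0\theta_++(1-\nu_0)\theta_-,\qquad \frac1\theta=\frac{\nu_1}{\theta_+}+\frac{1-\nu_1}{\theta_-}.$$

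Its solution is

$$\theta_+=\frac{\nu_1}{\nu_0}\,\theta,\qquad \theta_-=\frac{1-\nu_1}{1-\nu_0}\,\theta.\tag{17}$$

Now consider the system of [7], with rates $\theta_{\rm f}>\theta_{\rm s}$ and weight $\delta_{\rm f}$ on the faster type. The open band contains at least one type, because $F$ cannot be constant on it. If it contains only the slower type, Eq. (15) is the one-type equation with $\nu_i$ replaced by $(\nu_i-\delta_{\rm f})/(1-\delta_{\rm f})$. By Eq. (17) and uniqueness, the faster type lies above the band if and only if

$$\delta_{\rm f}<\nu_0\quad\text{and}\quad\frac{\theta_{\rm f}}{\theta_{\rm s}}>\frac{\nu_1-\delta_{\rm f}}{\nu_0-\delta_{\rm f}}.\tag{18}$$

It lies inside the band if $\delta_{\rm f}\ge\nu_0$ or the second inequality is strictly reversed.

For example, take $(R_0,S_0,T_0,P_0)=(5,1,3,0)$, $(R_1,S_1,T_1,P_1)=(3,0,5,2)$, and $\delta=1/5$. Then $\nu_0=1/3$ and $\nu_1=1/2$. For almost all initial conditions, the environment between the communities becomes permanently replete if $\theta_{12}>9\theta_1/4$. It collapses repeatedly if $\theta_1<\theta_{12}<9\theta_1/4$.

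### 5.3 Onset of the collapses

Suppose that $\mu$ has a density that is continuous at a point $x^*$ with value $f>0$. Vary the payoffs so that $\nu_0<\nu_1$ both tend to $F(x^*)$. We show in Appendix D that the share of edges in the band satisfies

$$F(p_+)-F(p_-)\sim\sqrt{6f\,x^*(1-x^*)(\nu_1-\nu_0)}.\tag{19}$$

With one type, every edge is affected as soon as $\omega$ becomes negative. With a continuum of types, the affected share grows continuously from zero.

## 6 Discussion

We extended the symmetric system of [7] to a distribution of recovery rates. Result 1 makes the local stability results of [7] global. Results 2 and 3 show that the closed orbits reported there fade as the number of edge types grows, and they give the rates. Result 4 establishes the boundary cycling that [7] anticipated and identifies the edges involved.

Other mechanisms are known to weaken the oscillating tragedy. Spatially heterogeneous resources can produce an equilibrium state [5], noise can stabilize the interior equilibrium [6], and sparse networks can suppress oscillations with binary edge environments [8]. The mechanism here is different. When $\omega=0$, the reduced flow preserves area exactly, and the damping is algebraic.

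Several of our tools are borrowed. The reduction to Eq. (7) follows Karev's treatment of inhomogeneous populations [9]. The function $H$ is a relative entropy of the usual Volterra type [10]. The link between time averages near heteroclinic cycles and best-response dynamics is due to Gaunersdorfer and Hofbauer [11]; see also [12]. It underlies the rescaling in Appendix E. What we add there is uniqueness of the cycle for every $F$ and attraction of almost every solution.

Section 4 has a close relative in optimization. If one replaces $m$ by $F(X)$ and uses $2\sqrt t$ as time, Eq. (7) with $\omega=0$ becomes the accelerated mirror descent equation [13] for the objective $\int(F-\nu)\,dX$. Its Euclidean version is the differential equation for Nesterov's method. The Bessel-function solutions of that equation [14] and its sharp rates for power-like objectives [15] anticipate the exponent $1/4$. Result 3 requires more: a constant must be followed while the potential changes from effectively quadratic to piecewise linear, through randomly placed kinks. Appendix A does this by proving a form of the classical adiabatic invariance of the action [16] that uses convexity in place of smoothness.

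Our analysis has limitations. We did not study perturbations that break the symmetry among communities. We have no closed formula for $B$. Result 3 excludes values of $M\nu$ close to an integer, and Result 4 does not decide the types with $p=p_\pm$. Resource renewal [2] would destroy the exact solution in Eq. (6) and would need a separate analysis.

In conclusion, the sign of $\omega$ still separates convergence from persistent cycling when recovery rates are diverse. The distribution of the rates determines how much oscillation remains at $\omega=0$ and which environments suffer from it when $\omega<0$.

## Appendix A. An adiabatic invariant of the system with $\omega=0$

We assume that, for some $C_0$ and some $w\in[0,1]$,

$$|c_p|\le C_0,\qquad x^*(1-x^*)\ge\frac1{C_0},\qquad \frac1{C_0}\le\frac{|F(x^*+Y)-\nu|}{|Y|+w}\le C_0\quad(0<|Y|\le1).\tag{A1}$$

We will use $w=0$ and $w=1/M$. The constants implicit in $O$, $\lesssim$, and $\asymp$ depend only on $C_0$ and the payoffs, and from Section A.2 on also on a parameter $j$.

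### A.1 Basic estimates

Let $\phi(Y)=\int_0^Y[F(x^*+s)-\nu]\,ds$. This function is convex. It satisfies $0\le\phi\le Y\phi'\lesssim Y^2+w|Y|$, and $\phi\asymp Y^2+w|Y|$ for $|Y|\le1$. Comparing values at $Z=0$ and derivatives in $Z$ gives

$$t\phi(Z/t)=\int\left[\max(z_p,0)-n_p^*z_p\right]d\mu.$$

We claim that

$$|V-t\phi(Z/t)|+|t\partial_tV+Z\partial_ZV-t\phi(Z/t)|+|\partial_ZV|\lesssim\varepsilon\equiv\frac{|Z|+1}{t}+w.\tag{A2}$$

The three quantities inside the absolute values are the $\mu$-integrals of

$$p\ln(1+e^{\ell_p})-\max(z_p,0)-pn_p^*c_p,\qquad (n_p-\mathbf 1_{z_p>0})z_p,\qquad n_p-n_p^*.$$

Each integrand is bounded. If $|p-x^*|t>|Z|$, then $n_p^*=\mathbf 1_{z_p>0}$, and each is $O(e^{-|z_p|/2})$ with $|z_p|\ge|p-x^*|t-|Z|$. Equation (A1) gives $\mu(|p-x^*|\le Y)\lesssim Y+w$. Hence each integral is at most a constant times $\sum_{i\ge0}e^{-i/2}[(|Z|+i+1)/t+w]$, which proves Eq. (A2).

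Let $E=H/t$. Using $\dot H=\partial_tV$, $\dot y=-\partial_ZV$, and Eq. (A2), we obtain

$$t^2\dot E=t\partial_tV-H=-K-\xi y+\frac{d}{dt}(Zy)+O(\varepsilon).\tag{A3}$$

Define

$$I(E)=2\sqrt{\frac2h}\int_{\phi<E}\sqrt{E-\phi(Y)}\,dY,\qquad J(t)=t^{3/2}I(E(t)).\tag{A4}$$

Thus $J$ is the area of the region $hy^2/2+t\phi(Z/t)\le H$, and $I'(E)=\sqrt{2/h}\int_{\phi<E}(E-\phi)^{-1/2}dY$.

Let $L$ be the length of the interval $\{Z:t\phi(Z/t)\le H\}$. If $t\ge1$ and $H$ is small, both of its endpoints have modulus $\asymp L$. Convexity and the bounds on $\phi$ then give

$$J\asymp L\sqrt H,\qquad H\asymp \frac{L^2}{t}+wL,\qquad EI'(E)\asymp I(E).\tag{A5}$$

### A.2 Near conservation of $J$

We show that for each $j>0$ there is $H_*>0$, depending only on $j$, $C_0$, and the payoffs, such that

$$\left|\ln\frac{\max(J(t_2),j)}{\max(J(t_1),j)}\right|\lesssim H(t_1)+\int_{t_1}^{t_2}H^{1/4}\,\frac{dt}{t}\tag{A6}$$

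whenever $1\le t_1<t_2$ and $H(t_1)\le H_*$.

**Step 1: Rescaling.** Fix $t_0\ge t_1$ with $J(t_0)\ge j$. Write $H(t_0)=\eta^2$, $E_0=E(t_0)$, and $L=L(t_0)$. Equation (A5) gives

$$\frac1L\lesssim\eta,\qquad \frac L{t_0}+w\lesssim\frac{\eta^2}{L}\lesssim\eta^3,\qquad \frac{L}{\eta t_0}\lesssim\eta^2.$$

Consider the window $t_0\le t\le t_0+C_1L/\eta$, with $C_1$ chosen in Step 2. Once $\eta\le1/C_1$, we have $t/t_0=1+O(\eta)$ there, with a constant independent of $C_1$.

For $|Z|\le4L$, we have $\varepsilon\lesssim\eta^2/L$. Convexity gives $t\phi(\pm4L/t)\ge2\eta^2$. Hence $V(t,\pm4L)>\eta^2$, while $V(t,0)=O(\eta^3)$. Since $V$ is convex and $H\le\eta^2$, the solution satisfies $|Z|\le4L$.

Likewise, $K\le\eta^2$ gives $|y|\lesssim\eta$. Therefore both $2K$ and $\xi y$ equal $(\xi^2/h)[1+O(\eta)]$. By Eq. (A2) and the bounds on $\phi$, both $t|\dot H|$ and $t|\partial_t[t\phi(Z/t)]|$ are $O(\eta^2)$.

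Set

$$q=\frac ZL,\qquad \tau=\frac{\eta(t-t_0)}{L},\qquad \psi(q)=\frac{\phi(Lq/t_0)}{E_0}.$$

Throughout the window, $H=\eta^2[1+O(\eta)]$, and $V(t,Lq)=\eta^2[\psi(q)+O(\eta)]$ for $|q|\le4$. Because $q_\tau=\xi/\eta$, there is a constant $C_2$ such that

$$\left|\frac{q_\tau^2}{2h}+\psi(q)-1\right|\le C_2\eta.\tag{A7}$$

Moreover, $q_{\tau\tau}=-(L/\eta^2)(dx/dy)\,\partial_ZV$. The convexity inequality $Z\partial_ZV\ge V(t,Z)-V(t,0)$ gives

$$-\operatorname{sgn}(q)\,q_{\tau\tau}\gtrsim1\quad\text{wherever }\psi(q)\ge\tfrac12.\tag{A8}$$

**Step 2: One oscillation.** By Eq. (A7), the speed $|q_\tau|$ is bounded, and it is bounded below where $\psi\le3/4$. Together with Eq. (A8), this shows that $q$ reaches zero in bounded $\tau$-time. It then makes alternating excursions of bounded duration, each with one turning point. We fix $C_1$ so that the window contains at least three zeros.

Consider an excursion with $q>0$. Define $0<q_1<q_+$ by $\psi(q_1)=1-2C_2\eta$ and $\psi(q_+)=1$. Beyond $q_1$, the speed is $O(\sqrt\eta)$, so the time spent there is $O(\sqrt\eta)$ by Eq. (A8). The interval $[0,q_1]$ is crossed once in each direction, with

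$$\frac1{|q_\tau|}=\frac1{\sqrt{2h(1-\psi)}}+O\!\left(\eta(1-\psi)^{-3/2}\right).$$

By convexity, $\psi'\gtrsim1$ where $\psi\ge1/2$. Hence both $\eta\int_0^{q_1}(1-\psi)^{-3/2}dq$ and $\int_{q_1}^{q_+}(1-\psi)^{-1/2}dq$ are $O(\sqrt\eta)$. Over the excursion, we therefore have

$$\int d\tau=2\int_0^{q_+}\frac{dq}{\sqrt{2h(1-\psi)}}+O(\sqrt\eta),\qquad \int q_\tau^2\,d\tau=2\int_0^{q_+}\sqrt{2h(1-\psi)}\,dq+O(\sqrt\eta).$$

Both main terms are $\asymp1$, and negative excursions are treated in the same way.

Suppose now that $Z(t_0)=0$, and let $\Delta$ denote the increment over the next two excursions. In the original variables,

$$\Delta t=\sqrt{t_0}\,I'(E_0)\,[1+O(\sqrt\eta)],\qquad \int(K+\xi y)\,dt=\tfrac32J(t_0)\,[1+O(\sqrt\eta)].\tag{A9}$$

The same splitting of the integral shows that $I'(E)=I'(E_0)[1+O(\sqrt\eta)]$ whenever $E=E_0[1+O(\eta)]$.

**Step 3: Cancellation.** We integrate Eq. (A3) over this oscillation. The term $Zy$ vanishes at both ends, and $\int\varepsilon\,dt\lesssim\eta\lesssim\eta J(t_0)$. Since $t^2|\dot E|\lesssim\eta^2$, replacing $t^2$ by $t_0^2$ costs $O(\eta^2L)=O(\eta J(t_0))$. Thus

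$$\Delta E=-\tfrac32\,t_0^{-1/2}I(E_0)\,[1+O(\sqrt\eta)].$$

Multiplying by $I'(E_0)/I(E_0)$ and using Eq. (A9), we find

$$\Delta\ln I=-\tfrac32\,\Delta\ln t\,[1+O(\sqrt\eta)].$$

The main term cancels against the factor $t^{3/2}$ in $J$. Hence $|\Delta\ln J|\lesssim\int H^{1/4}dt/t$ over the oscillation.

Also, $|d\ln J/dt|\lesssim1/t$ in the window, so an incomplete oscillation changes $\ln J$ by $O(\eta^2)$. Summing over oscillations proves Eq. (A6) if $J\ge j$ on all of $[t_1,t_2]$. Otherwise, we apply this case to the initial and final stretches on which $J\ge j$.

## Appendix B. Continuum of edge types in the system with $\omega=0$

Under the assumptions of Result 2, Eq. (A1) holds with $w=0$, and $\phi(Y)\sim fY^2/2$ as $Y\to0$.

### B.1 Decay of $H$

Because $H$ is bounded, $y$ is bounded. Equation (A2) and the convexity of $V$ give $Z=O(\sqrt t)$.

For $p$ between $x^*+Z/(2t)$ and $x^*+Z/t$, we have $|n_p-n_p^*|\ge\sigma(-C_0)$. For large $t$, these types have mass $\gtrsim|Z|/t$, because $F'(x^*)>0$. Equation (11) then gives $-\dot H\gtrsim Z^2/t^2$, so $\int^\infty Z^2t^{-2}dt<\infty$.

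By Eq. (A2), $V+|Z\partial_ZV|\lesssim(Z^2+1)/t$. Hence $\int^\infty V\,dt/t<\infty$. The identity

$$\frac{d}{dt}\frac{Zy}{t}=\frac{\xi y}{t}-\frac{Z\partial_ZV}{t}-\frac{Zy}{t^2}$$

now gives $\int^\infty\xi y\,dt/t<\infty$. Since $K\le\xi y$, we obtain $\int^\infty H\,dt/t<\infty$. As $H$ is monotone, $H\to0$.

### B.2 Amplitude and phase

We have $I(E)\sim2\pi E/\sqrt{hf}$ as $E\to0$, so $J\sim2\pi\sqrt t\,H/\sqrt{hf}$. Equation (A6) with $j=1$ gives $\ln\max(J,1)=o(\ln t)$, and hence $H=O(t^{-1/3})$. The integral in Eq. (A6) therefore converges at infinity. Thus $\max(J,j)$ converges for each $j>0$, and $J$ has a finite limit $J_\infty\ge0$. Define

$$B^2=\frac{h\sqrt{hf}}{\pi}\,J_\infty.\tag{B1}$$

Then $2h\sqrt t\,H\to B^2$. Equation (A2) and convexity now give $Z=O(t^{1/4})$ and

$$\sqrt t\left(\xi^2+\frac{hfZ^2}{t}\right)\to B^2.\tag{B2}$$

If $B=0$, this proves Eq. (13) with $\vartheta=2\sqrt{hft}$.

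Suppose that $B>0$. Since $F$ is differentiable at $x^*$,

$$|m-F(x^*+Z/t)|\lesssim\int e^{-|z_p|}d\mu\le\frac1t+\mu(|z_p|\le\ln t)=o(t^{-3/4}).$$

Hence $\dot\xi=-hfZ/t+o(t^{-3/4})$. Let $\vartheta$ be a continuous argument of $\xi+i\sqrt{hf/t}\,Z$. Differentiation gives

$$\dot\vartheta=\sqrt{\frac{hf}{t}}\;\frac{\xi^2+hfZ^2/t+o(t^{-1/2})}{\xi^2+hfZ^2/t}.$$

Together with Eq. (B2), this proves Eq. (13).

### B.3 Positivity of $B$

Fix $\zeta>0$. For large $t$, the set $\{(Z,y):H\le\zeta/\sqrt t\}$ lies in a rectangle with sides $O(\sqrt\zeta\,t^{1/4})$ and $O(\sqrt\zeta\,t^{-1/4})$. Its area is $O(\zeta)$. Every solution with $B=0$ belongs to this set at all sufficiently large times. By area preservation and Fatou's lemma, the initial values of these solutions have measure $O(\zeta)$. Letting $\zeta\to0$ completes the proof of Result 2.

## Appendix C. Many edge types in the system with $\omega=0$

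A subscript $M$ refers to the sampled system, and we write $r=r_M$. The marginal threshold $x_M^*$ is the $k$th smallest one, where $k=\lceil M\nu\rceil$. Constants here may also depend on $\mu$, $r_0$, and the initial condition, but not on $M$.

### C.1 Regularity of the sample

Let $u_1<\dots<u_M$ be the values of $F$ at the sampled thresholds. These are uniform order statistics. They have the joint law of $(\chi_1+\dots+\chi_i)/(\chi_1+\dots+\chi_{M+1})$, with independent unit exponential variables $\chi_i$.

By the strong law of large numbers, the averages $(\chi_1+\dots+\chi_i)/i$, $i\ge1$, are almost surely bounded away from $0$ and $\infty$. We apply this on both sides of $k$ and use the standard bound $\sup|F_M-F|=O(M^{-1/2})$ in probability. For each $\zeta>0$, we obtain a constant $C$ such that, for large $M$ and with probability at least $1-\zeta$,

$$\frac{|i-k|}{CM}\le|u_i-u_k|\le\frac{C|i-k|}{M}\quad\text{for all }i,\qquad \sup|F_M-F|\le M^{-1/4}.\tag{C1}$$

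It therefore suffices to prove Eq. (14) along any deterministic sequence of samples that satisfies Eq. (C1) with a fixed $C$.

Along such a sequence, $x_M^*\to x^*$. Since $F$ is bi-Lipschitz near $x^*$, every other threshold is at distance $\gtrsim1/M$ from $x_M^*$. For small $Y>0$, the number $N$ of other thresholds within distance $Y$ on a given side satisfies $N+1\asymp MY+1$. Also,

$$F_M(x_M^*)-\nu=\frac{1-r}{M},\qquad \nu-F_M(x_M^*-)=\frac rM.$$

Hence Eq. (A1) holds with $w=1/M$ and a fixed $C_0$, first for small $|Y|$ and then, by monotonicity, for $|Y|\le1$.

### C.2 Times up to $M^2$

Weak convergence of the empirical measures gives $m_M(t,U)\to m(t,U)$. The convergence is locally uniform because these functions are monotone in each variable and $m$ is continuous. By Gronwall's inequality, the solutions converge at each fixed time $t_1$.

The functions $p\ln(1+e^{\ell_p})$ and $p\ell_p$ are bounded and continuous in $p$ and $1$-Lipschitz in $U$, and $\mu$ has no atom at $x^*$. Thus $H_M(t_1)\to H(t_1)$. Since $\phi_M\to\phi$ locally uniformly, $J_M(t_1)\to J(t_1)$ as well.

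Fix $j\le1$ and a large $t_1$. As long as $J_M\le J_\infty+2$, Eq. (A5) gives $L\lesssim H_M^{-1/2}$, and therefore

$$H_M\lesssim t^{-1/2}+M^{-2/3}.\tag{C2}$$

Up to time $M^2$, the right-hand side of Eq. (A6) is then $O(t_1^{-1/8}+M^{-1/6}\ln M)$. If first $t_1$ and then $M$ is large enough, $J_M$ cannot reach $J_\infty+2$ by time $M^2$. Letting $M\to\infty$, then $t_1\to\infty$, and then $j\to0$, we obtain

$$J_M(M^2)\to J_\infty.\tag{C3}$$

Write $\bar H=H_M(M^2)=O(M^{-2/3})$. Since $\phi_M(Y)\ge r_0|Y|/M$, the interval $\{\phi_M\le\bar H/M^2\}$ has length $O(M^{-5/3})$. It therefore involves only the marginal threshold, and $\phi_M$ has slopes $-r/M$ and $(1-r)/M$ on it. Equation (A4) gives

$$J_M(M^2)=\frac43\sqrt{\frac{2}{h_M}}\;\frac{M\bar H^{3/2}}{r(1-r)}.\tag{C4}$$

### C.3 Times after $M^2$

The marginal type contributes

$$V_0=\frac{x_M^*}{M}\left[\ln(1+e^\ell)-r\ell\right]\ge\frac{x_M^*r_0|\ell|}{M},\qquad \ell=c_{x_M^*}+\frac{Z}{x_M^*}.$$

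For $t\ge M^2$, the bound $V_0\le\bar H$ gives $|Z|\lesssim M^{1/3}$. Every other type then has $|z_p|\gtrsim t/M$ and $n_p^*=\mathbf 1_{z_p>0}$. By Eq. (11), $|\dot H_M|\lesssim e^{-\kappa t/M}$ for some $\kappa>0$. Hence $H_M(\infty)=\bar H+o(1/M)$.

Since $0\le\min V_0\le(\ln2)/M$, the maximum of $K$ on the limit set from Section 4.1 is $\bar H+O(1/M)$. Therefore

$$M^{1/3}\mathcal A_M=M^{1/3}\sqrt{2h\bar H}+o(1).$$

Equations (C3) and (C4) give $M\mathcal A_M^3/[r(1-r)]\to\frac32h^2J_\infty$. By Eq. (B1), this is Eq. (14).

## Appendix D. The band in the system with $\omega<0$

### D.1 Existence

Let $\alpha=\sup\{X:F(X)<\nu_0\}$ and $\beta=\inf\{X:F(X)>\nu_1\}$, so that $0<\alpha\le\beta<1$.

For $a\in[0,\alpha)$, the integral $\int_a^b(\nu_1-F)(1-X)^{-2}dX$ is positive for $a<b\le\beta$ and then decreases strictly to $-\infty$. Let $G_1(a)\in(\beta,1)$ be its zero. Similarly, for $b\in(\beta,1]$, let $G_0(b)\in(0,\alpha)$ be the unique $a<b$ that solves the first equation in (15). Both maps are continuous and strictly decreasing. Thus $G=G_0\circ G_1$ is continuous and increasing, and $G(0)>0$.

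Every solution of Eq. (15) has $a<\alpha$ and $b>\beta$. Otherwise, one equation would force $F$ to be constant on $(a,b)$, and the other would fail. The solutions therefore correspond to the fixed points of $G$.

We claim that $G(a)<a$ for $a$ near $\alpha$. Suppose instead that $G(a)\ge a$ along a sequence $a\uparrow\alpha$. On $[a,G_1(a)]$, the mean of $F$ with weight $X^{-2}$ is then at most $\nu_0$, while its mean with weight $(1-X)^{-2}$ is $\nu_1$.

If these intervals shrink to a point, the two means differ by $o(1)$, which is impossible. Otherwise, they converge to an interval $[\alpha,b]$, on which $F\ge\nu_0$. The first mean then forces $F=\nu_0$ on $(\alpha,b)$, which contradicts the second. This proves the claim, and so $G$ has a fixed point.

### D.2 Uniqueness

Let $(a,b)$ solve Eq. (15). Put $g(X)=X^2/(1-X)^2$, and let $\langle\cdot\rangle$ denote the mean over $[a,b]$ with weight $X^{-2}$. Then $\langle F\rangle=\nu_0$ and $\langle gF\rangle=\nu_1\langle g\rangle$. Since $g$ is strictly increasing,

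$$\begin{aligned}[\nu_1-F(a)]\langle g\rangle&=\langle g\,[F-F(a)]\rangle<g(b)\,[\nu_0-F(a)],\\ [F(b)-\nu_1]\langle g\rangle&=\langle g\,[F(b)-F]\rangle>g(a)\,[F(b)-\nu_0].\end{aligned}$$

Let $\lambda=g(a)g(b)/\langle g\rangle$. These inequalities say that the function $g\,(F-\nu_1)/(F-\nu_0)$ is less than $\lambda$ at $a$ and greater than $\lambda$ at $b$. This function is increasing on $(0,a]$, where $F<\nu_0$, and on $[b,1)$, where $F>\nu_1$. Therefore

$$\frac{F(X)-\nu_1}{(1-X)^2}-\lambda\,\frac{F(X)-\nu_0}{X^2}>0\quad\text{for }X\in(0,1)\setminus[a,b].\tag{D1}$$

The left-hand side integrates to zero over the interval of any solution. Hence no such interval strictly contains $[a,b]$. The intervals of any two solutions are nested, because $G_1$ is decreasing. This proves uniqueness, and it follows that

$$G(a)>a\ \text{ for }a<p_-,\qquad G(a)<a\ \text{ for }p_-<a<\alpha.\tag{D2}$$

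### D.3 Derivation of Eq. (19)

In the limit of Section 5.3, $\alpha$ and $\beta$ tend to $x^*$. The point $p_-$ stays away from $0$, because otherwise the mean of $F$ with weight $X^{-2}$ would tend to $0$. Likewise, $p_+$ stays away from $1$.

Any limit of the band contains $x^*$. If it had positive length, the two weighted means of $F$ on it would agree. Chebyshev's integral inequality would then force $F$ to be constant on it, contrary to $f>0$. Thus $d=p_+-p_-\to0$.

Let $u=X-(p_-+p_+)/2$. The two normalized weights differ by $d^{-1}\left[2u/\{x^*(1-x^*)\}+o(d)\right]$, and this difference integrates to zero. On the band, $F=\text{const}+fu+o(d)$. Hence

$$\nu_1-\nu_0\sim\frac{fd^2}{6x^*(1-x^*)}.$$

Since $F(p_+)-F(p_-)\sim fd$, Eq. (19) follows.

## Appendix E. Long-time behavior of the system with $\omega<0$

We normalize $y$ to vanish at $x=1/2$. By Eq. (6), if $t\to\infty$ and $U/t\to X$, all limit points of $m(t,U)$ lie in $[F(X-),F(X)]$. Recall also that $m$ is increasing in $U$. Thus, for large $t$, $\dot y$ is positive and bounded away from zero when $X$ stays a fixed distance below $\alpha$. It is negative and bounded away from zero when $X$ stays a fixed distance above $\beta$.

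### E.1 Rescaled limits

Given $t_j\to\infty$, the functions $U(t_js)/t_j$ and $y(t_js)/t_j$ of $s\ge1$ are $1$-Lipschitz and bounded at $s=1$. Along a subsequence, they converge locally uniformly to limits $s\bar X(s)$ and $\bar y(s)$, with $0\le\bar X\le1$.

On an interval where $x(t_js)\to1$ in measure, we have

$$s(1-\bar X)=\text{const},\qquad \bar y'=\nu_1-F(\bar X)\quad\text{a.e.}\tag{E1}$$

On an interval where $x(t_js)\to0$ in measure, we have

$$s\bar X=\text{const},\qquad \bar y'=\nu_0-F(\bar X)\quad\text{a.e.}\tag{E2}$$

Jumps of $F$ do not matter here, because $\bar X$ is strictly monotone or identically $1$ or $0$. Equation (E1) applies wherever $\bar y>0$, and Eq. (E2) applies wherever $\bar y<0$.

### E.2 Almost every solution makes large excursions

The image of a bounded set of initial values at time $t$ has area $O(t^2)$. By Fatou's lemma, for almost every initial value, the Jacobian of the flow is $O(t^2)$ along some sequence $t\to\infty$. By Eq. (8) and Liouville's formula, $\int_0^t x(1-x)\,dt=O(\ln t)$ along that sequence.

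Fix $\Lambda$ with $1/\Lambda<\min(\alpha,1-\beta)$. The interval $[\sqrt t,t]$ contains $\gtrsim\ln t$ intervals of the form $[\Lambda^i,\Lambda^{i+1}]$. Hence there are $t_j\to\infty$ with

$$\int_{t_j}^{\Lambda t_j}x(1-x)\,dt=O(1).$$

Because $|\dot y|\le1$, each unit time interval containing a zero of $y$ contributes at least a fixed amount to this integral. The zeros therefore lie in a bounded number of unit intervals. Along a subsequence, $[1,\Lambda]$ splits into finitely many intervals, each governed by Eq. (E1) or Eq. (E2).

Suppose that $\bar y\equiv0$ on $[1,\Lambda]$. Then $\bar X$ increases with $F(\bar X)=\nu_1$ on intervals of the first kind. It decreases with $F(\bar X)=\nu_0$ on intervals of the second kind. Two adjacent intervals of different kinds would sweep a common range of $\bar X$, which is impossible. If only the first kind occurs, then $\bar X(\Lambda)\ge1-1/\Lambda>\beta$, which contradicts $F(\bar X)=\nu_1$. If only the second kind occurs, then $\bar X(\Lambda)\le1/\Lambda<\alpha$, which contradicts $F(\bar X)=\nu_0$.

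Thus $\bar y\ne0$ somewhere. Suppose that $\bar y>0$ there; the other case is symmetric. Equation (E1) holds until $\bar y$ next vanishes, which it must do because otherwise $\bar X\to1$. At that moment $\bar X>\beta$, since $\bar y$ cannot decrease while $\bar X<\beta$. By the sign estimate on $\dot y$, the actual solution crosses $y=0$ nearby.

We conclude that almost every solution has zeros of $y$ tending to infinity along which $X$ converges to a point outside $[\alpha,\beta]$.

### E.3 Successive excursions

Let $t_j\to\infty$ be zeros of $y$ with $X(t_j)\to a\in[0,\alpha)$. For some $\kappa>0$, we have $\dot y\ge\kappa$ on $[t_j,(1+\kappa)t_j]$ for large $j$. Every rescaled limit therefore follows Eq. (E1), with

$$\bar X=1-\frac{1-a}{s},\qquad \bar y=(1-a)\int_a^{\bar X}\frac{\nu_1-F(X)}{(1-X)^2}\,dX,$$

until $\bar X=G_1(a)>\beta$. There $y$ crosses zero downward. The next zero $t_j'$ thus satisfies

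$$X(t_j')\to G_1(a),\qquad \frac{t_j'}{t_j}\to\frac{1-a}{1-G_1(a)}.\tag{E3}$$

In the same way, if $X(t_j)\to b\in(\beta,1]$, then

$$X(t_j')\to G_0(b),\qquad \frac{t_j'}{t_j}\to\frac{b}{G_0(b)}.\tag{E4}$$

In both cases, the maximum of $|y|$ during the excursion tends to infinity, and $X$ stays within $o(1)$ of the interval between its end values.

By Section E.2 and Eqs. (E3) and (E4), almost every solution has arbitrarily late zeros along which $X$ converges to some $a\in(0,\alpha)$. Choose a compact interval $D\subset(0,\alpha)$ with $a$ and $p_-$ in its interior. By Eq. (D2) and monotonicity, $G$ maps $D$ into its interior.

Equations (E3) and (E4) hold along every sequence of zeros for which $X$ converges, so they hold uniformly on $D$ and $G_1(D)$. From a sufficiently late zero onward, the values $a_i$ of $X$ at every second zero therefore stay in $D$ and satisfy

$$a_{i+1}=G(a_i)+o(1).$$

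Since $G$ is continuous and increasing, $\limsup a_i$ and $\liminf a_i$ are both fixed points of $G$. Hence $a_i\to p_-$, and the values of $X$ at the other zeros tend to $p_+$.

This proves the first statement of Result 4. The second follows from Eq. (6). The third follows by multiplying the time ratios in Eqs. (E3) and (E4).
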